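# How many neurons does a continuous construction of dynamic neural networks need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datar, Datar, Dietrich and Schilders convert a linear time-invariant (LTI) system with $n$ states into an equivalent loop-free network of at most $n$ first- and second-order neurons. We determine how many neurons are needed if the weights must also depend continuously on the system. For all real state-space systems with $n$ states, $d_i$ inputs and $d_o$ outputs, the answer is $\Theta(n\min\{n,d_i,d_o\})$. For a continuous family of minimal systems whose spectrum consists of $k$ simple nonreal pairs, it is exactly $k+g-1$, where $g$ is the Schwarz genus of the problem of ordering and normalizing the modes. For the class of all such state-space systems with distinct frequencies and at least $2k$ inputs and outputs, this equals $k^2$, although each member needs only $k$ neurons. The threshold survives approximation when the damping is light. On an explicit family with unit gain and damping $\gamma$, every continuous construction with $N<k^2$ neurons has worst-case error at least $\frac12-4N\gamma$, while a network with no hidden neurons has error $\frac12$.

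## 1. Introduction

A dynamic neural network (DyNN) [13], in its linear form, is a loop-free network in which each hidden neuron solves a scalar differential equation of order at most two. Datar, Datar, Dietrich and Schilders [7] compute, without training, a DyNN with the input-output map of a given LTI system. They use one neuron per real eigenvalue and one per complex pair, and they propose parameter-varying systems as a next target.

For such an extension, nearby systems should receive nearby weights, so that networks can be interpolated between operating points. We determine how far the construction of [7] can be improved in this respect. Three difficulties arise.

**Challenge 1: Modal coordinates cannot be chosen continuously.** Continuous diagonalization has topological obstructions [11], and multivariable systems generally have no continuous canonical form [12]. Smale [15] and Vassiliev [16] used the Schwarz genus [14] to count the case distinctions needed to list the roots of a polynomial. These results concern representations of minimal size. They do not say what additional neurons can achieve.

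**Challenge 2: Redundancy restores continuity at an unknown price.** Dym, Lawrence and Siegel [9] repair discontinuous canonicalizations by weighted averaging. The same idea applies here: blending $g$ locally valid networks of size $k$ costs $kg$ neurons, which is of order $k^3$ in our main example. In approximation theory, continuous parameter selection is known to restrict the attainable rates [8, 17]. Our targets, however, form a finite-dimensional class, and each is represented exactly by a small network.

**Challenge 3: A larger network need not resemble the system.** Its extra poles can move, cancel, or pass from one mode to another, and its neurons can be coupled. A lower bound must allow for all of this. An upper bound for all systems must also survive collisions of eigenvalues.

Our contributions are the following.

1. For a continuous family of minimal systems whose spectrum consists of $k$ simple nonreal pairs, a continuous exact construction needs precisely $k+g-1$ neurons, where $g$ is a Schwarz genus (Theorem 2.7).
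2. This number is $k^2$ for the class of such state-space systems with distinct frequencies when $d_i,d_o\ge2k$ (Theorem 2.8). For the class of all their transfer matrices, with equal frequencies allowed and any $d_i,d_o$, it is $k(\min\{d_i,d_o\}+1)-1$ when $k$ is a prime power (Theorem 2.9).
3. For all real state-space systems, with no spectral assumption, the number is $\Theta(n\min\{n,d_i,d_o\})$ (Theorem 2.11).
4. On a lightly damped family, continuous constructions with $k^2-1$ neurons do essentially no better in the worst case than a constant gain (Theorem 2.12).

The topological tools that evaluate $g$ are classical. To our knowledge, the link between the genus and network size is new, as are the resulting bounds.

One may ask whether continuity matters when only one system is to be modeled. It does, because a fixed number of continuous training steps from a fixed initialization is itself a continuous construction. Our bounds therefore give a worst-case separation between such training and the gradient-free method of [7].

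Section 2 develops the theory, Section 3 gives examples, and Section 4 discusses limitations. Two lemmas are proved in the appendix.

### Notation

- A real system $(A,B,C,D)$ has transfer matrix $G(s)=C(sI-A)^{-1}B+D$. It is *minimal* if it is controllable and observable.
- An *upper pole* is a pole with positive imaginary part, called its *frequency*.
- $M^*$ is the conjugate transpose of $M$, and $t_+=\max\{t,0\}$.
- $\|G\|_\infty=\sup_{\omega\in\mathbb R}\|G(\mathrm i\omega)\|_2$.
- Contour integrals include the factor $1/(2\pi\mathrm i)$.

## 2. Constructing Dynamic Neural Networks for Families of LTI Systems

### 2.1. Dynamic neural networks and continuous constructions

We use the matrix form of the networks in [7, Section 2.3].

**Definition 2.1 (DyNN).** A DyNN with $N$ hidden neurons is a system
$$
Q_2\ddot\xi+Q_1\dot\xi+Q_0\xi=E_0u+E_1\dot u,\qquad y=\Phi_0\xi+\Phi_1\dot\xi+\Psi u,
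$$
with $\xi(t)\in\mathbb R^N$ and real weights. The matrix $Q_2$ is diagonal. The matrix $Q(s)=Q_2s^2+Q_1s+Q_0$ is triangular after some renumbering of the neurons, and none of its diagonal entries $q_j(s)$ is the zero polynomial. We write $\mathcal P_N$ for the set of these weights, with the Euclidean topology.

The transfer matrix of the network is
$$
H(s)=(\Phi_0+s\Phi_1)\Xi(s)+\Psi,\qquad Q(s)\Xi(s)=E_0+sE_1. \tag{2.1}
$$
Its poles are roots of $\det Q=q_1\cdots q_N$. Every arrangement of $N$ neurons into horizontal layers is a zero pattern within $\mathcal P_N$. Thus the layers, the connections and the orders of the neurons may all vary with the system.

**Definition 2.2 (Continuous construction).** A *family* is a nonempty metrizable space $X$ with a transfer matrix $G_x$ for each $x\in X$. A *continuous construction with $N$ neurons* is a continuous map $X\to\mathcal P_N$. We write $H_x$ for the resulting transfer matrix and call the construction *exact* if $H_x=G_x$ for all $x$. The least $N$ admitting a continuous exact construction is $\mathsf N(X)$.

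Passing to a subfamily cannot increase $\mathsf N$.

### 2.2. Oscillatory systems and allocations

Let $\mathcal O_k$ be the space of $d_o\times d_i$ transfer matrices
$$
G(s)=D+\sum_{a=1}^k\left(\frac{R_a}{s-\lambda_a}+\frac{\overline{R_a}}{s-\overline{\lambda_a}}\right),
$$
where $D$ is real, the upper poles $\lambda_a$ are distinct, and each $R_a$ has rank one. Its topology is that of these data modulo relabeling.

These are the transfer matrices of minimal systems with $2k$ simple nonreal eigenvalues, and they depend continuously on such systems. An *oscillatory family with $k$ modes* is a family given by a continuous map $X\to\mathcal O_k$.

**Definition 2.3 (Frames and genus).** A *frame* of $G\in\mathcal O_k$ is an ordering $\lambda_1,\dots,\lambda_k$ of its upper poles, together with unit vectors $z_a\in\mathbb C^{d_i}$ satisfying $R_a=R_az_az_a^*$. The *genus* $g(X)$ of an oscillatory family is the least number of open sets covering $X$ on each of which a frame can be chosen continuously.

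Continuous frames exist locally, and two frames differ by a permutation and $k$ phases. So $g(X)$ is the Schwarz genus of a principal bundle. The next definition describes a distribution of the modes over $N$ neurons.

**Definition 2.4 (Allocation).** Let $Y_{k,N}$ be the set of complex $k\times N$ matrices with no zero row and at most one nonzero entry in each column. An *allocation into $N$ slots* continuously assigns a matrix $\sigma\in Y_{k,N}$ to each pair consisting of a point $x\in X$ and a frame of $G_x$. Permuting the frame must permute the rows of $\sigma$, and multiplying $z_a$ by a phase must multiply row $a$ by that phase.

**Lemma 2.5.** *An oscillatory family with $k$ modes has an allocation into $N$ slots if and only if $N\ge k+g(X)-1$.*

*Proof.* See Appendix A.1. ∎

### 2.3. Mapping between allocations and parameters of the DyNN

We first extract an allocation from a network. The network need not be exact. It only has to have a suitable pole near each mode.

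Let $\widehat X$ be the space of pairs $(x,\lambda)$ with $\lambda$ an upper pole of $G_x$. For such a pair, with residue $R$ and frame vector $z$, put
$$
h_{x,\lambda}(s)=(Rz)^*H_x(s)z .
$$
This scalar function does not depend on the phase of $z$.

**Lemma 2.6.** *Consider a continuous construction with $N$ neurons on an oscillatory family. Let $r:\widehat X\to(0,\infty)$ be continuous and put $\Delta(x,\lambda)=\{s:|s-\lambda|<r(x,\lambda)\}$. Suppose that, for each $x$, these discs are disjoint and lie in the upper half-plane. If every $h_{x,\lambda}$ has a pole in $\Delta(x,\lambda)$, then there is an allocation into $N$ slots.*

*Proof.* Fix $e\in\widehat X$ and a pole of $h_e$ in $\Delta(e)$. Choose a closed disc $K\subset\Delta(e)$ centered at this pole and containing no other root of $\det Q$. Choose a polynomial $f$ with $\oint_{\partial K}fh_e=1$. For all $e'$ near $e$, we have $K\subset\Delta(e')$, the circle $\partial K$ avoids the roots of $\det Q$, and
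$$
\operatorname{Re}\oint_{\partial K}fh_{e'}>0 .
$$
Take a locally finite partition of unity $(\rho_\nu)$ on $\widehat X$ subordinate to these neighborhoods, with associated data $K_\nu,f_\nu$.

Let $\Xi_j$ be row $j$ of $\Xi$. For each $(x,\lambda,z)$, define linear functionals on polynomials by
$$
\Lambda_j(p)=\sum_\nu\rho_\nu(x,\lambda)\oint_{\partial K_\nu}p(s)f_\nu(s)\,\Xi_j(s)z\,ds,\qquad j=1,\dots,N.
$$
For fixed $p$, these are continuous in $(x,\lambda,z)$ and linear in $z$. With $\Lambda=(\Lambda_j)_j$, equation (2.1) gives
$$
(Rz)^*\bigl(\Phi_0\Lambda(1)+\Phi_1\Lambda(s)\bigr)=\sum_\nu\rho_\nu\oint_{\partial K_\nu}f_\nu h_{x,\lambda}.
$$
The right side has positive real part, so some $\Lambda_j$ is nonzero. Take the first such $j$ in a feed-forward order of the network at $x$.

Row $j$ of $Q\Xi=E_0+sE_1$ involves only neuron $j$ and earlier neurons, and its right side is a polynomial. Hence $\Lambda_j$ vanishes on all multiples of $q_j$.

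Let $q_\Delta$ be the monic factor of $\det Q$ containing its roots in $\Delta(x,\lambda)$, with their multiplicities. Then $q_\Delta\Xi$ is holomorphic in that disc, so $\Lambda_j$ also vanishes on all multiples of $q_\Delta$. It therefore vanishes on all multiples of $\gcd(q_j,q_\Delta)$.

This gcd is nonconstant because $\Lambda_j\ne0$. A nonzero real polynomial of degree at most two has at most one root in the upper half-plane, counted with multiplicity. So the gcd is $s-\mu$ with $\mu\in\Delta(x,\lambda)$, and $\Lambda_j(p)=p(\mu)\Lambda_j(1)$. We have shown that
$$
\text{for some }j,\quad q_j\text{ has a root in }\Delta(x,\lambda)\ \text{ and }\ \Lambda_j(1)\ne0. \tag{2.2}
$$

For every $j$, put
$$
\theta_j(x,\lambda)=\bigl(r(x,\lambda)-\operatorname{dist}(\lambda,q_j^{-1}(0))\bigr)_+,
$$
with value zero if $q_j$ has no root. This is continuous by Hurwitz's theorem. Given a frame, set
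$$
\sigma_{aj}=\theta_j(x,\lambda_a)\,\Lambda_j(1)\big|_{(x,\lambda_a,z_a)} .
$$
No row is zero, by (2.2). Each $q_j$ has a root in at most one of the discs, so each column has at most one nonzero entry. The transformation rules of Definition 2.4 hold by construction. ∎

**Theorem 2.7 (Neurons and genus).** *Every oscillatory family with $k$ modes satisfies*
$$
\mathsf N(X)=k+g(X)-1 .
$$
*The minimum is attained by second-order neurons with no connections between them. These neurons are stable whenever $G_x$ is stable.*

*Proof.* For an exact construction, $h_{x,\lambda}$ has residue $\|Rz\|^2\ne0$ at $\lambda$. Let $r(x,\lambda)$ be half the distance from $\lambda$ to the nearest other pole of $G_x$, including conjugates. Lemmas 2.6 and 2.5 give $N\ge k+g(X)-1$.

Conversely, take an allocation into $N=k+g(X)-1$ slots. Scale each row so that its largest modulus is $1$. Put $t_{aj}=|\sigma_{aj}|$ and $\lambda_0=\frac1k\sum_a\lambda_a$, and define
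$$
\mu_j=\lambda_0+\sum_a\min\{1,2t_{aj}\}(\lambda_a-\lambda_0),\qquad
p_{aj}=\frac{(2t_{aj}-1)_+}{\sum_l(2t_{al}-1)_+\,t_{al}^2},
$$
$$
\alpha_j=\sum_a p_{aj}\overline{\sigma_{aj}}\,R_az_a,\qquad
\beta_j=\sum_a\sigma_{aj}z_a^* .
$$
The quantities $\mu_j,\alpha_j,\beta_j$ do not depend on the frame, so they are continuous functions on $X$.

Each column of $\sigma$ has at most one nonzero entry. Hence $\mu_j$ lies in the convex hull of the upper poles, $\mu_j=\lambda_a$ whenever $p_{aj}\ne0$, and $\alpha_j\beta_j=\sum_ap_{aj}t_{aj}^2R_a$. Since $\sum_jp_{aj}t_{aj}^2=1$, we obtain
$$
G_x(s)=D+\sum_{j=1}^N\left(\frac{\alpha_j\beta_j}{s-\mu_j}+\frac{\overline{\alpha_j\beta_j}}{s-\overline{\mu_j}}\right). \tag{2.3}
$$

As in [7], each summand needs one second-order neuron. Dropping the index, take
$$
\ddot\xi-2\operatorname{Re}(\mu)\dot\xi+|\mu|^2\xi=2\operatorname{Re}(\beta)\dot u-2\operatorname{Re}(\bar\mu\beta)u .
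$$
Its transfer function is $\beta/(s-\mu)+\bar\beta/(s-\bar\mu)$. The summand in (2.3) is then produced by the output term
$$
2\operatorname{Re}\left[\alpha\,\frac{\dot\xi-\bar\mu\xi-2\operatorname{Re}(\beta)u}{\mu-\bar\mu}\right].
$$
All weights are continuous because $\operatorname{Im}\mu>0$. Stability follows from the convex hull property. ∎

### 2.4. Exact neuron counts

We use three classical facts.

- **(T1)** If open sets $U_1,\dots,U_t$ cover a space and a cohomology class $c_l$ vanishes on $U_l$ for each $l$, then $c_1\cdots c_t=0$ [6, 14].
- **(T2)** A space with the homotopy type of a connected $P$-dimensional CW complex is covered by $P+1$ open sets that are contractible within it. If it is simply connected, $\lfloor P/2\rfloor+1$ sets suffice [6, Chapter 1]. Bundles are trivial on such sets.
- **(T3)** Let $T^k=SO(2)^k$. Then $SO(2k)/T^k$ is a simply connected closed manifold of dimension $2k(k-1)$. Its real cohomology is generated by the first Chern classes of the $k$ line bundles associated with the factors of $T^k$ [4].

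Our main example consists of damped oscillators. With $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $\gamma>0$, let
$$
X_k=\{O\operatorname{diag}(J,2J,\dots,kJ)O^T:O\in SO(2k)\},\qquad
G_S(s)=\gamma\bigl((s+\gamma)I-S\bigr)^{-1}\quad(S\in X_k). \tag{2.4}
$$
All these systems have normal state matrices and the same upper poles $-\gamma+\mathrm ia$, $1\le a\le k$.

Let $\mathcal F_k$ be the family of all minimal quadruples $(A,B,C,D)$ with $2k$ states for which $A$ has $k$ eigenvalues with distinct positive imaginary parts.

**Theorem 2.8 (Distinct frequencies).** *We have $\mathsf N(X_k)=k^2$. Moreover, $\mathsf N(\mathcal F_k)\le k^2$, with equality if $d_i,d_o\ge2k$.*

*Proof.* We have $X_k\cong SO(2k)/T^k$, and the line bundles in (T3) are the eigenline bundles of $S$. The residues of $G_S$ are $\gamma z_az_a^*$, where $z_a$ is a unit eigenvector. A continuous frame on an open set therefore trivializes all these bundles there.

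By (T3), some product of $k(k-1)$ of their Chern classes is nonzero. By (T1), $g(X_k)\ge k(k-1)+1$. Theorem 2.7 gives $\mathsf N(X_k)\ge k^2$.

For the upper bound, order the left eigenlines of $A$ belonging to upper poles by frequency. This maps $\mathcal F_k$ continuously to the space of $k$-tuples of complex lines that, together with their conjugates, span $\mathbb C^{2k}$. Taking real and imaginary parts of spanning vectors identifies this space with $GL_{2k}(\mathbb R)/(\mathbb C^\times)^k$.

The inclusions $O(2k)\subset GL_{2k}(\mathbb R)$ and $T^k\subset(\mathbb C^\times)^k$ are homotopy equivalences. So this space has the homotopy type of $O(2k)/T^k$, which is two copies of $SO(2k)/T^k$. Apply (T2) to each component and unite the sets in pairs.

Pulling back gives $k(k-1)+1$ open sets covering $\mathcal F_k$, each with continuous left eigenvectors $w_a$. On each set, $z_a=(w_aB)^*/\|w_aB\|$ is a frame. Hence $\mathsf N(\mathcal F_k)\le k^2$.

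If $d_i,d_o\ge2k$, then $X_k$ is a subfamily of $\mathcal F_k$ after adding unused inputs and outputs. Both equalities follow. ∎

A construction may instead be given only the transfer matrix, as in system identification. It then has no state coordinates to exploit.

**Theorem 2.9 (Constructions from the transfer matrix).** *Let $d=\min\{d_i,d_o\}$. Then*
$$
kd\le\mathsf N(\mathcal O_k)\le k(d+1)-1 .
$$
*The upper bound is attained if $k$ is a prime power.*

*Proof. Upper bound.* Let $y_a=z_a$ if $d_i\le d_o$, and $y_a=R_az_a$ otherwise. Consider the $kd$ moduli of the coordinates of the $y_a$, together with the $k-1$ gaps between the sorted real parts of the upper poles. Call $\tau>0$ *good* if:

- it equals none of these numbers;
- each $y_a$ has a coordinate of modulus greater than $\tau$;
- after cutting the sorted poles at the gaps greater than $\tau$, the poles in each group have distinct frequencies.

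Every sufficiently small $\tau$ is good. Let $U_t$ consist of the systems having a good threshold that is exceeded by exactly $t$ of the numbers. The $kd$ open sets $U_k,\dots,U_{kd+k-1}$ cover $\mathcal O_k$.

On $U_t$, the positions of the $t$ largest numbers are locally constant. Order the poles by group and then by frequency, and make the first large coordinate of each $y_a$ positive. This is a continuous frame. Thus $g\le kd$, and Theorem 2.7 applies.

*Lower bounds.* Restrict to $D=0$ and $R_a=z_az_a^*$ with $z_a\in\mathbb C^d$, padded with zeros. This subfamily is
$$
Z=\bigl(F\times(\mathbb{CP}^{d-1})^k\bigr)/S_k,
$$
where $F$ is the space of ordered $k$-tuples of distinct points in the upper half-plane. Let $\pi:Z\to F/S_k$ be the projection. On a fiber, the hyperplane classes $c_a$ satisfy $\prod_ac_a^{d-1}\ne0$. Thus $g\ge k(d-1)+1$ by (T1), and $\mathsf N\ge kd$.

Now let $k$ be a prime power. Vassiliev [16] proved that $F\to F/S_k$ has genus $k$. Equivalently [1, Theorem 1.1], some class in $H^{k-1}(S_k;M)$, for some module $M$, has a nonzero pullback $w$ to $F/S_k$.

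Suppose $g(Z)\le kd-1$. Write $Z=U\cup V$, where $U$ is a union of $k(d-1)$ open sets with frames and $V$ is a union of $k-1$ such sets. Over $V$, the classifying map of the $S_k$-cover factors through a complex of dimension $k-2$ [1, Section 1]. Hence $\pi^*w$ vanishes on $V$.

Let $\mathcal L$ be the vector bundle on $Z$ formed from $d-1$ copies of the dual of each line $\mathbb Cz_a$, and let $c$ be its top Chern class. We claim that $c$ vanishes on $U$. This is trivial if $U$ is empty, as it is for $d=1$.

Otherwise, Lemma 2.5 gives an allocation $\sigma$ on $U$ into $kd-1$ slots. At each point, some row of $\sigma$ has at most $d-1$ nonzero entries. Let $W$ be a $(kd-1)\times(d-1)$ Vandermonde matrix with distinct nodes. Any $d-1$ of its rows are independent, so $\sigma W$ is a nowhere-zero section of $\mathcal L$. This proves the claim.

By (T1), $c\smile\pi^*w=0$. But $c$ restricts to the orientation class $\prod_ac_a^{d-1}$ of each fiber, so integration along the fiber maps $c\smile\pi^*w$ to $w\ne0$. This contradiction gives $g\ge kd$. ∎

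### 2.5. A continuous construction for arbitrary LTI systems

When eigenvalues collide, frames are no longer available. We replace them by a redundant list of the eigenvalues.

**Lemma 2.10 (Listing roots continuously).** *There are $3n-2$ continuous complex functions $\mu_j$ on the space of monic complex polynomials $p$ of degree $n$ such that $p$ divides $\prod_j(s-\mu_j(p))$. Each $\mu_j(p)$ lies in the convex hull of the roots of $p$.*

*Proof.* See Appendix A.2. ∎

**Algorithm 1 (Continuous construction).**

**Input:** a real system $(A,B,C,D)$ with $n$ states. **Output:** the weights of a DyNN.

1. Put $L=3n-2$, $p(s)=\det(sI-A)$ and $q_j(s)=(s-\mu_j(p))(s-\overline{\mu_j(p)})$.
2. Divide $\operatorname{adj}(sI-A)\,q_1\cdots q_L/p$ successively by $q_L,\dots,q_1$. The remainders give
$$
(sI-A)^{-1}=\sum_{j=1}^L\frac{P_j+sP_j'}{q_1\cdots q_j}. \tag{2.5}
$$
3. Build the smallest of the following networks, written in the Laplace domain.
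   - For each component $\xi_0$ of $u$, use the chain $q_j\xi_j=\xi_{j-1}$, $1\le j\le L$. Read the output weights from (2.5).
   - Do the same for each component of $Bu$.
   - For each row $C_l$ of $C$, use the chain $q_j\xi_j=\xi_{j+1}+C_l(P_j+sP_j')Bu$ with $\xi_{L+1}=0$, and output $\xi_1$.
4. Add $Du$ to the output.

**Theorem 2.11 (All systems).** *Let $\mathcal S$ be the family of all real quadruples with $n$ states, $d_i$ inputs and $d_o$ outputs, and let $m=\min\{n,d_i,d_o\}$. Then*
$$
\frac{nm}{18}\le\mathsf N(\mathcal S)\le(3n-2)m .
$$
*If $m$ is even and divides $n$, the lower bound improves to $nm/4$.*

*Proof.* The polynomial matrix in step 2 is real and has degree less than $2L$, so (2.5) holds with real coefficients. Division by a monic polynomial of fixed degree is continuous. Algorithm 1 is therefore a continuous exact construction with $m$ horizontal layers of $L$ neurons.

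If $m=1$, a transfer matrix with $n$ distinct poles already needs $n/2$ neurons. Let $m\ge2$, and put
$$
k=\lfloor n/2\rfloor,\qquad b=\lfloor m/2\rfloor,\qquad l=\lfloor k/b\rfloor .
$$
Add the transfer matrices of $l$ independently varying copies of the family $X_b$, giving copy $t$ the frequencies $(t-1)b+1,\dots,tb$. This uses $2lb$ states and $2b$ inputs and outputs. After padding with zeros, it is a subfamily of $\mathcal S$.

This subfamily is oscillatory with $lb$ modes, and its parameter space is $(SO(2b)/T^b)^l$. By (T1), (T3) and the Künneth formula, its genus is at least $lb(b-1)+1$. Hence
$$
\mathsf N(\mathcal S)\ge lb^2\ge kb/2\ge nm/18 .
$$
If $m$ is even and divides $n$, then $lb^2=nm/4$. ∎

### 2.6. Error analysis for smaller networks

Every system in (2.4) has $\|G_S\|_\infty=1$. Define
$$
\varepsilon_N=\inf\ \sup_{S\in X_k}\|G_S-H_S\|_\infty,
$$
where the infimum is over continuous constructions with $N$ neurons. We impose neither stability nor a bound on the weights.

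**Theorem 2.12 (Error threshold).** *For the family (2.4), $\varepsilon_N=0$ if $N\ge k^2$. If $N<k^2$, then*
$$
\frac12-4N\gamma\ \le\ \frac12(1+4\gamma)^{-2N}\ \le\ \varepsilon_N\ \le\ \frac12 .
$$

*Proof.* The first statement follows from Theorem 2.8. The matrix $G_S(\mathrm i\omega)-\frac12I$ is normal, and its eigenvalues have the form $\frac{\gamma-\mathrm it}{2(\gamma+\mathrm it)}$ with $t$ real. So the constant network $H=\frac12I$ has error $\frac12$.

Let $N<k^2$ and fix a continuous construction. By Lemma 2.5 and the proof of Theorem 2.8, there is no allocation into $N$ slots. Apply Lemma 2.6 with $r=\frac12$. There must be a matrix $S$ and an upper pole $\lambda$, with unit eigenvector $z$, such that $h=z^*H_Sz$ has no pole in $|s-\lambda|<\frac12$.

Put $\varepsilon=\|G_S-H_S\|_\infty$, which we may assume finite. Since $z^*G_Sz=\gamma/(s-\lambda)$, the rational function $\gamma/(s-\lambda)-h(s)$ is bounded by $\varepsilon$ on the imaginary axis. In particular, it is proper and has no pole on that axis.

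Let $\mu_1,\dots,\mu_t$ be the poles of $h$ in the open left half-plane, with multiplicity. Then $t\le2N$. The function
$$
f(s)=\left(\frac{\gamma}{s-\lambda}-h(s)\right)\frac{s-\lambda}{s+\bar\lambda}\prod_{l=1}^t\frac{s-\mu_l}{s+\overline{\mu_l}}
$$
is bounded and holomorphic on the closed left half-plane, with $|f|\le\varepsilon$ on the axis. The maximum principle gives
$$
\varepsilon\ge|f(\lambda)|=\frac12\prod_{l=1}^t\frac{|\lambda-\mu_l|}{|\lambda+\overline{\mu_l}|}.
$$
We have $|\lambda+\overline{\mu_l}|\le|\lambda-\mu_l|+2\gamma$ and $|\lambda-\mu_l|\ge\frac12$. So each factor is at least $(1+4\gamma)^{-1}$. Bernoulli's inequality gives the remaining bound. ∎

## 3. Examples

### 3.1. Colliding poles: the reason for a spare neuron

Let $\lambda=-2+3\mathrm i$ and consider the stable scalar systems
$$
G_c(s)=\frac1{(s-\lambda)^2-c}+\frac1{(s-\bar\lambda)^2-\bar c},\qquad c\in\mathbb C,\ |c|\le1. \tag{3.1}
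$$
Each needs two neurons. As $c$ goes around the unit circle, the upper poles $\lambda\pm\sqrt c$ are exchanged. Hence $g\ge2$ on that circle, and a continuous construction needs three neurons.

Three suffice on the whole disc. Write $c=\rho^2e^{2\mathrm i\vartheta}$ with $\rho\ge0$, let $\psi(t)=\max\{-1,\min\{1,2t\}\}$, and put
$$
\mu_j=\lambda+\rho e^{\mathrm i\vartheta}\,\psi\bigl(\cos(\vartheta-2\pi j/3)\bigr),\qquad j=1,2,3 .
$$
These expressions are invariant under $\vartheta\mapsto\vartheta+\pi$ and tend to $\lambda$ as $c\to0$, so they are continuous in $c$. One of the three cosines is always at least $\frac12$, and another is at most $-\frac12$. Both upper poles are therefore listed, and a chain as in Algorithm 1 realizes $G_c$.

No exact construction of any size is Lipschitz at $c=0$. Some fixed $q_j$ must have the root $\lambda+\sqrt c$ along a sequence $c\downarrow0$. At $c=0$, this nonreal root of a real quadratic is simple, so Lipschitz weights could move it only by $O(c)$. Thus continuity cannot be strengthened to local Lipschitz continuity in Theorem 2.11 when $n\ge4$.

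### 3.2. One additional neuron per parameter

An oscillatory family over a contractible space has $g=1$ and needs only $k$ neurons. Over a connected polyhedron of dimension $P$, (T2) and Theorem 2.7 give $\mathsf N\le k+P$.

This bound is attained. Add $P$ systems of the form (3.1), with centers $-2+3\mathrm il$ for $1\le l\le P$ and independent parameters $|c_l|=1$. Then $k=2P$, and $X$ is a torus. A frame selects a square root of every $c_l$, so the $P$ standard generators of $H^1(X;\mathbb Z/2)$ vanish on each open set with a frame. Their product is nonzero. Hence $g=P+1$ and $\mathsf N=k+P$.

### 3.3. Direct construction versus continuous training

Take (2.4) with $k=10$ and $\gamma=10^{-5}$. The method of [7] realizes each of these twenty-state systems exactly with ten neurons.

Now consider a training procedure that starts from fixed weights and makes a fixed number of updates within $\mathcal P_N$. Assume that each update is continuous in the weights and the system. If $N\le99$, Theorem 2.12 gives a system on which the final error exceeds $0.496$, regardless of the number of updates. A continuous exact construction exists for $N=100$.

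### 3.4. Real poles

For real spectra, including its diffusion example, [7] uses only first-order neurons. The same quadratic growth occurs in that setting.

**Proposition 3.1.** *Let $X$ consist of the real $n\times n$ matrices with $n$ distinct real eigenvalues, or of the symmetric ones among them, and let $G_A=(sI-A)^{-1}$. Among networks with $Q_2=0$, the least size of a continuous exact construction is $n(n+1)/2$.*

*Proof.* Repeat Sections 2.2 and 2.3 with $k=n$, real frames, real allocations, and signs in place of phases. The proof of Lemma 2.5 is unchanged.

In Lemma 2.6, center the discs at the real poles. Each $q_j$ now has at most one root, and that root is real. We can choose the $f_\nu$ real, which makes $\Lambda_j(1)$ real. In Theorem 2.7, omit the conjugate terms, so that each summand is a first-order neuron. The least size is therefore $n+g-1$.

The ordered left eigenlines map $X$ to $GL_n(\mathbb R)/(\mathbb R^\times)^n$, which has the homotopy type of $O(n)/\{\pm1\}^n$. The latter is a connected closed manifold of dimension $\binom n2$, so (T2) gives $g\le\binom n2+1$.

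The symmetric matrices with a fixed simple spectrum form a copy of this manifold. Its mod 2 cohomology is generated by the first Stiefel–Whitney classes of the eigenlines [5]. Thus (T1) gives $g\ge\binom n2+1$. ∎

## 4. Conclusions and Discussion

The size achieved in [7] cannot in general be combined with continuous dependence on the system. For oscillatory families, each additional open set needed to choose modal coordinates costs exactly one neuron, and connections between neurons do not reduce this cost. For all real systems, continuity multiplies the size by a factor of order $\min\{n,d_i,d_o\}$.

These are worst-case statements about whole families. They do not estimate how often training fails on a random system. They also concern each fixed parameter value, rather than parameters that change during a simulation. The upper bounds are existence results, with no claim about running time or conditioning.

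### 4.1. Potential extensions

The constants in Theorem 2.11 do not match, and we do not know whether $3n-2$ is optimal in Lemma 2.10 up to lower-order terms. Theorem 2.12 is nearly sharp when $\gamma k^2$ is small, but it does not determine the trade-off between size and error under strong damping. It would also be useful to know how the counts decrease when feedback loops of bounded size are allowed.

## Appendix A. Proofs of the Topological Lemmas

### A.1. Proof of Lemma 2.5

*From an allocation to a cover.* For $k\le t\le N$, let $U_t$ consist of the points $x$ for which some $\tau>0$ has the following properties. No entry of $\sigma$ has modulus $\tau$, exactly $t$ entries have larger modulus, and every row contains one of these large entries.

This condition is open and independent of the frame. Taking $\tau$ small shows that the $U_t$ cover $X$.

On $U_t$, the positions of the large entries are uniquely determined and are locally constant in any continuous local frame. Mark the leftmost large entry of each row. The marked entries lie in distinct columns. Exactly one frame makes them positive and makes their columns increase with the row index. This frame is continuous on $U_t$, so $g(X)\le N-k+1$.

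*A contraction using one spare column.* We claim that, for $M\ge k$, the inclusion $Y_{k,M}\to Y_{k,M+1}$ that appends a zero column is homotopic to a constant. We use induction on $k$, the case $k=0$ being trivial.

Let $\sigma_1,\dots,\sigma_k$ be the original rows, and let $e_j$ be the unit row vectors. First move row 1 along
$$
(1-t)\sigma_1+te_{M+1},\qquad0\le t\le1 .
$$
This frees the support of $\sigma_1$. Then move each row $a\ge2$ along
$$
\sigma_a+t\,\sigma_{aM}(\sigma_1-e_M),\qquad0\le t\le1 .
$$
At most one row changes in this second step. If row $a$ changes, then $\sigma_{1M}=0$, and for $t>0$ the row is nonzero on the freed support. Both steps therefore stay in $Y_{k,M+1}$.

At the end, entry $(a,M)$ equals $\sigma_{aM}\sigma_{1M}=0$. Rows $2,\dots,k$ now form an element of $Y_{k-1,M-1}$ that depends continuously on $\sigma$. By induction, they can be contracted within the first $M$ columns. This proves the claim.

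*From a cover to an allocation.* On a set with a chosen continuous frame, an allocation is the same as a continuous map to $Y_{k,N}$. Let $U_1,\dots,U_g$ be a cover by such open sets. On $U_1$, use the identity matrix.

Suppose that $U=U_1\cup\dots\cup U_l$ has an allocation $\sigma$ into $M=k+l-1$ slots. Put $V=U_{l+1}$. Since $U\cup V$ is metrizable, there is a continuous $\rho:U\cup V\to[0,1]$ that is $0$ near $U\setminus V$ and $1$ near $V\setminus U$.

On $U\cap V$, express $\sigma$ in the frame of $V$ and apply the contraction up to time $\rho(x)$. Extend by the padded allocation $\sigma$ on $U\setminus V$ and by the constant endpoint on $V\setminus U$. This is an allocation on $U\cup V$ into $M+1$ slots. Induction gives $k+g-1$ slots on $X$, and further zero columns can be appended. ∎

### A.2. Proof of Lemma 2.10

The multiset of roots depends continuously on a monic polynomial, so we work with multisets in $\mathbb C$. We reserve $3m-2$ entries of the list for each tight cluster of $m$ roots. Rearrangements inside the cluster then move only entries that are already close to it. The recursion over nested clusters follows the idea of the Fulton–MacPherson compactification [10].

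*Step 1: Placements.* A *placement* is a row-stochastic matrix that has every unit row vector among its rows. Products and direct sums of placements are placements.

The space of $b\times a$ placements, for $b\ge a$, is $(b-a-1)$-connected. This is a form of the known connectivity of the complex $\operatorname{Hom}(K_a,K_b)$ [2]. We include a proof using the nerve theorem [3, Theorem 10.6]: if every nonempty $t$-fold intersection in a finite cover by subcomplexes is $(c-t+1)$-connected and the nerve is $c$-connected, then the union is $c$-connected.

Fix a simplex with distinct vertices $v_1,\dots,v_a$, and possibly others. Let $P_{a,b}$ be the space of lists of $b$ points of the simplex that contain all of $v_1,\dots,v_a$. The space $P_{0,b}$ is contractible.

For $a\ge1$, cover $P_{a,b}$ by the $b$ subcomplexes on which a specified entry equals $v_a$. A $t$-fold intersection is $P_{a-1,b-t}$. It is nonempty exactly when $t\le b-a+1$, and it is then $(b-a-t)$-connected by induction. The nerve is the $(b-a)$-skeleton of a simplex. The nerve theorem applies with $c=b-a-1$.

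*Step 2: The recursion.* Let $Z$ be a multiset of size $n$ with $r$ distinct points. Give a point of multiplicity $m$ exactly $3m-2$ numbered tokens, making $3n-2r$ tokens in total. Let $P(Z)$ be the space of placements with $3n-2$ rows and one column per token. By Step 1, it is $(2r-3)$-connected.

A *cluster* $S$ consists of at least two, but not all, of the distinct points of $Z$, with their multiplicities. Call it *tight* if
$$
\operatorname{diam}S\le4^{-r}\operatorname{dist}(S,Z\setminus S).
$$
For tight $S$, let $Z/S$ be obtained by replacing $S$ with its mean, counted $|S|$ times. Both $S$ and $Z/S$ have fewer than $r$ distinct points.

By induction on $r$, for all $n$ at once, we construct translation-invariant choices $W(Z)\in P(Z)$. They will be continuous on each stratum of fixed $n$ and $r$ and will satisfy
$$
W(Z)=W(Z/S)\,\bigl(W(S)\oplus I\bigr)\qquad\text{for every tight }S. \tag{A.1}
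$$
Here the rows of $W(S)$ are identified with the tokens of the new point of $Z/S$. For $r=1$, take $W=I$.

*Step 3: Consistency.* Two tight clusters $S,S'$ are nested or disjoint. Otherwise,
$$
\operatorname{diam}S<\operatorname{dist}(S,Z\setminus S)\le\operatorname{diam}S',
$$
and the same holds with $S$ and $S'$ exchanged, which is impossible.

Suppose $S\subsetneq S'$. Then $S$ is tight in $S'$. Collapsing $S$ does not increase the diameter of $S'$, and it retains at least three quarters of the distance from $S'$ to the other points. The allowed ratio grows by a factor of at least four, so $S'/S$ is tight in $Z/S$. By induction, both versions of (A.1) give
$$
W(Z/S')\,\bigl(W(S'/S)\oplus I\bigr)\bigl(W(S)\oplus I\bigr).
$$

Suppose instead that $S$ and $S'$ are disjoint. The mean of $S$ is at distance at least $\frac34\operatorname{dist}(S,S')$ from $S'$. So $S'$ is tight in $Z/S$, and likewise $S$ is tight in $Z/S'$. Both versions of (A.1) give
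$$
W\bigl((Z/S)/S'\bigr)\,\bigl(W(S)\oplus W(S')\oplus I\bigr).
$$

*Step 4: Extension.* Restrict a stratum to multisets with mean zero. This is a semialgebraic manifold of dimension $2r-2$, over which the spaces $P(Z)$ form a locally trivial bundle.

By Step 3, formula (A.1) defines a continuous section on the closed semialgebraic subset where a tight cluster exists. Triangulate the manifold with this subset as a subcomplex. The fiber is $(2r-3)$-connected, so the section extends over all remaining simplices. Extending by translation completes the induction.

*Step 5: Continuity across strata.* Let $\zeta(Z)$ be the vector assigning to each token its point of $\mathbb C$, and put
$$
\mu(Z)=W(Z)\zeta(Z)\in\mathbb C^{3n-2}.
$$
Its entries lie in the convex hull of $Z$. A point of multiplicity $m$ occurs at least $3m-2\ge m$ times, which gives the divisibility.

Let $Z_\nu\to Z$. If $Z$ has one distinct point, the convex hull property gives $\mu(Z_\nu)\to\mu(Z)$.

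Otherwise, for large $\nu$, split $Z_\nu$ into groups $S_{\nu,z}$ shrinking to the distinct points $z$ of $Z$. Each group either has one distinct point or is tight, and this remains true after other groups are collapsed. Repeated use of (A.1) gives
$$
W(Z_\nu)=W(\widetilde Z_\nu)\bigoplus_zW(S_{\nu,z}),
$$
where $\widetilde Z_\nu$ replaces each group by its mean.

Now $\widetilde Z_\nu\to Z$ within one stratum, so $W(\widetilde Z_\nu)\to W(Z)$. Every entry of $W(S_{\nu,z})\zeta(S_{\nu,z})$ lies in the convex hull of $S_{\nu,z}$ and tends to $z$. Therefore $\mu(Z_\nu)\to\mu(Z)$. ∎
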